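# COMPRESSED CURVATURE TRANSFER: HOW MANY BITS DOES PERSONALIZED COLLABORATION NEED?

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature transfer lets federated clients help one another through label-free statistics of their inputs. Its existing guarantee covers only affine gradients, requires the exchange of full matrices, and contains a mismatch term that cancels the collaborative speedup when client objectives differ. We prove a finite-time rate for nonlinear heads that has no mismatch term and needs a single compressed upload. For least-squares, logistic and tanh heads in dimension $d$, an upload of $O(d)$ bits per client gives the full pooled rate, regardless of the sample size. We also prove lower bounds for all label-free protocols. With $n$ clients and $B$ bits in total, the optimal worst-case speedup for these heads is of order $\min\{n,1+B/d\}$. A speedup polynomial in $B/d$ is possible when the link function is analytic, and only when it is analytic in the interior of its domain. For links with $\beta$ bounded derivatives, the optimal speedup in high dimension is of order $\min\{n,\log^{2\beta}(B/d)\}$. The information needed for collaboration is thus governed by polynomial approximation of the head.

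## 1 Introduction

In personalized federated learning, each client often fits a small head on a common frozen representation. Clients with similar inputs may still want to predict different things. Their models cannot then be averaged, although their samples carry information about the same distribution.

Zhang & Azizan (2026) exploit such information through a control variate and density ratios. Anonymous (2027) shows that, for affine gradients, two moment matrices $(H_i,F_i)$ can replace the density ratios. The main theorem of that paper bounds the mean-squared error of its method, CC-PCL, after $t$ rounds by

$$
D_t^i=\tilde O\Big(\frac{\kappa^2}{t}\big[\Delta_i+\zeta_i^{\max}(t)\big]\Big)+\tilde O\Big(\frac{\kappa^4}{nt^2}\Big), \tag{1}
$$

up to a transient of order $(\kappa^2/t)^{c/2}$ for a fixed $c\ge4$. Here $\kappa$ is a condition number, $\Delta_i$ is the mismatch between client $i$ and a population reference, and $\zeta_i^{\max}$ is the normalized estimation error of the two matrices. Pooling can reduce $\zeta_i^{\max}$ by a factor $n$, but it does not reduce $\Delta_i$. CC-PCL also communicates in every round and periodically uploads $d\times d$ matrices. Nonlinear heads and smaller statistics are left as open directions. Both lead to one question: *how large must a label-free summary be to give a prescribed speedup for every objective?*

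Our starting point is that the recipient already knows the shared statistics to accuracy $t^{-1/2}$ from its own sample. Other clients need only describe the remaining difference, and the recipient needs only $d$ linear functionals of it. The lowest-order bits of a few random projections are enough to estimate those functionals, even when the statistic is infinite-dimensional. Any part of the gradient that the statistic fails to represent is averaged locally, which adds variance but no bias. We make three contributions.

- We extend (1) to nonlinear strongly monotone problems and remove $\Delta_i$, the logarithmic factors and the population reference (Theorem 1).
- We show that one upload of $O(d)$ bits per client preserves the pooled rate for affine, logistic and tanh heads (Corollary 1).
- We determine the optimal trade-off between bits and speedup, up to constants, for least-squares, logistic and tanh heads and for classes of finitely smooth links. We also prove that polynomial speedup forces an analytic link (Theorem 2).

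Appendix A discusses related work and credits the tools we use.

## 2 Problem formulation and transferability

**Personalized heads:** There are $n\ge2$ clients. Client $j$ draws $t$ inputs from $\mu_j$, and all draws are independent. A recipient $i$ can evaluate a stochastic gradient $g^i(x;s)\in\mathbb R^d$ at its own samples. It seeks a root $x_i^\star$ of $\bar g_i(x):=\mathbb E_{\mu_i}g^i(x;s)$ in the centered ball $\mathcal X$ of radius $G_x$. For its output $\hat x$, we write $D_t^i:=\mathbb E\|\hat x-x_i^\star\|^2$. We follow two families of heads.

*Affine heads* have $g^i(x;s)=A(s)x-\Phi(s)\theta_i^\star$, with shared maps $A,\Phi$ and an unknown objective $\theta_i^\star\in\mathbb R^m$. This is the setting of (1).

*Link heads* have
$$
g^i(x;s)=\phi(s)\big(h(\phi(s)^\top x)-\psi(s)^\top\theta_i^\star\big),
$$
where $\|\phi\|,\|\psi\|\le1$, $G_x=1$ and $\|\theta_i^\star\|\le2$. A *link* is a function $h:[-1,1]\to[-1,1]$ whose difference quotients lie in $[h_0,1]$ for some $h_0>0$. The identity link gives least squares.

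**What must be transferred?** Fix a shared label-free map $Z$ from inputs to a separable Hilbert space $\mathcal H$. The *transfer statistic* of client $j$ is $M_j:=\mathbb E_{\mu_j}Z(s)$. For a linear map $W:\mathcal H\to\mathbb R^d$ and a vector $u$, the direction
$$
\tilde g(x;s):=g^i(x;s)-WZ(s)+u \tag{2}
$$
has mean $\bar g_i(x)+u-WM_i$. Collaborators are therefore needed only to estimate $WM_i$.

The recipient chooses $W$ from a closed convex set $\mathcal W\ni0$. It must balance variance reduction against sensitivity to compression noise. With $\|\cdot\|_F$ the Hilbert–Schmidt norm, this balance is measured by
$$
K_i(\rho):=\inf_{W\in\mathcal W}\Big\{\mathbb E_{\mu_i}\|g^i(x_i^\star;s)-WZ(s)\|^2+\rho\|W\|_F^2\Big\}. \tag{3}
$$

**Factorized heads:** Call a head *factorized* if $Z(s)$ is a matrix with $d$ rows and at most countably many columns, and
$$
g^i(x_i^\star;s)=Z(s)w_i,\qquad \|Z(s)\|_{\rm op}\le L,\qquad \|w_i\|\le G .
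$$
Affine heads are factorized with $Z=[A,-\Phi]$ and $w_i=(x_i^\star,\theta_i^\star)$, so that $M_i=[H_i,-F_i]$.

For a power series $p(z)=\sum_qc_qz^q$ with $\|p\|_1:=\sum_q|c_q|<\infty$, put
$$
Z_p:=\phi\,\Big(\psi,\big(\sqrt{|c_q|/\|p\|_1}\;\phi^{\otimes q}\big)_{q\ge0}\Big)^{\!\top},\qquad
w_p:=\Big(-\theta_i^\star,\big(\operatorname{sgn}(c_q)\sqrt{|c_q|\|p\|_1}\,(x_i^\star)^{\otimes q}\big)_{q\ge0}\Big),
$$
omitting the tensor entries if $p=0$. Then
$$
Z_pw_p=\phi\,\big(p(\phi^\top x_i^\star)-\psi^\top\theta_i^\star\big),\qquad \|Z_p\|_F^2\le2,\qquad \|w_p\|^2\le4+\|p\|_1^2. \tag{4}
$$
A link head with $\|h\|_1<\infty$ is thus factorized. This includes the logistic and tanh links, whose Taylor series have radii $\pi$ and $\pi/2$.

## 3 Compressed curvature transfer

The method has a fixed number $J\ge1$ of stages. Each stage uses three fresh blocks of $\tau:=\lfloor t/(3J)\rfloor$ samples: a statistics block, a fitting block and an update block. Messages depend only on the statistics blocks, so the messages for all stages are uploaded together and broadcast once.

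**A two-bit code:** Suppose a sender holds $a\in\mathbb R$ and a recipient holds $b\in\mathbb R$. They share independent random variables $U\sim\mathrm{Unif}[0,1)$ and $N\ge1$, with $\Pr(N\ge l)=2^{1-l}$. The sender transmits $\lfloor a+U\rfloor$ modulo $2^N$, which takes two bits on average.

For each $l\le N$, the recipient computes the representative $z_l\in(-2^{l-1},2^{l-1}]$ of $\lfloor a+U\rfloor-\lfloor b+U\rfloor$ modulo $2^l$. With $z_0=0$, it outputs
$$
\operatorname{dec}(a,b):=\sum_{l=1}^N2^{l-1}(z_l-z_{l-1}).
$$
Lemma 1 shows that this is unbiased for $a-b$.

**Compressed pooling:** Let $\widehat M_j$ be the mean of $Z$ over the statistics block of client $j$. Let $\xi_{j1},\dots,\xi_{jr}$ be public independent standard Gaussian vectors on $\mathcal H$, drawn afresh for each stage. For a resolution $\delta>0$, client $j$ encodes the $r$ numbers $\langle\xi_{jl},\widehat M_j\rangle/\delta$ with independent copies of the code. Given fixed weights with $\sum_j\omega_j=1$, the recipient defines an estimator $\check M$ through
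$$
W\check M:=W\widehat M_i+\frac{\delta}{r}\sum_{j\ne i}\omega_j\sum_{l=1}^r
\operatorname{dec}\Big(\frac{\langle\xi_{jl},\widehat M_j\rangle}{\delta},\frac{\langle\xi_{jl},\widehat M_i\rangle}{\delta}\Big)\,W\xi_{jl}. \tag{5}
$$
Each client uploads $2Jr$ bits in expectation, and the same message serves every recipient.

Any other estimator computed from the statistics blocks of the current stage may replace (5). We say that an estimator has *accuracy* $(\varepsilon,\rho)$ if
$$
\mathbb E\|W\check M-WM_i\|^2\le\varepsilon+\rho\|W\|_F^2/\tau\qquad\text{for every fixed }W\in\mathcal W. \tag{6}
$$

**Fitting the control variate:** The constants $\lambda,L,\Gamma$ below are those of Assumption 1. Let $x_0$ be the output of the previous stage, or $0$ in the first stage. On the fitting block, define
$$
f_l(W):=\|g^i(x_0;s_l)-WZ(s_l)\|^2+\rho\|W\|_F^2 .
$$
Starting from $W_0=0$, iterate $W_{l+1}=\Pi_{\mathcal W}\big(W_l-\nabla f_l(W_l)/(4\Gamma+4\rho)\big)$, with gradients taken in the closed span of $\mathcal W$. Set $\widehat W:=\tau^{-1}\sum_{l<\tau}W_l$.

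**Personalized update:** On the update block, use (2) with $W=\widehat W$ and $u=\widehat W\check M$:
$$
x_{l+1}=\Pi_{\mathcal X}\big(x_l-\alpha_l\,\tilde g(x_l;s_l)\big),\qquad \alpha_l=\frac{4}{\lambda(l+t_0)},\qquad t_0:=\frac{16L^2}{\lambda^2}.
$$
The stage returns $x_\tau$.

## 4 Analysis

**Assumption 1.** *There are $L\ge\lambda>0$ and $\Gamma>0$ such that, for all $x\in\mathcal X$:*

*(i) $\langle\bar g_i(x),x-x_i^\star\rangle\ge\lambda\|x-x_i^\star\|^2$;*

*(ii) $\mathbb E_{\mu_i}\|g^i(x;s)-g^i(x_i^\star;s)\|^2\le L^2\|x-x_i^\star\|^2$ and $\mathbb E_{\mu_i}\|g^i(x_i^\star;s)\|^2<\infty$;*

*(iii) $\|WZ(s)\|^2\le\Gamma\|W\|_F^2$ for all $s$ and all $W$ in the span of $\mathcal W$.*

Conditions (i) and (ii) follow from the assumptions of (1). Link heads satisfy them with any $L\ge1$ whenever $h_0\,\mathbb E_{\mu_i}\phi\phi^\top\succeq\lambda I$. Condition (iii) always holds with $\Gamma=\sup_s\|Z(s)\|^2$. Unlike (1), we need neither $m=d$ nor positive definiteness of the mean of $\Phi$.

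We first show that the fitted control variate nearly attains (3). Let $Q^\star(W)$ denote the expression minimized there.

**Proposition 1 (Control-variate error).** *Under Assumption 1,*
$$
\mathbb E\big[Q^\star(\widehat W)\mid x_0\big]\le12K_i(\rho+\Gamma/\tau)+10L^2\|x_0-x_i^\star\|^2 .
$$

The next result shows that compression noise decays as $1/\tau$, although the message length is fixed.

**Proposition 2 (Compressed estimation error).** *Suppose $\mathbb E_{\mu_j}\|Z(s)-M_j\|^4\le V^2$ for all $j$, and take $\delta=\sqrt{V/\tau}$. For a numerical constant $C_0$, the estimator (5) has accuracy*
$$
\varepsilon=\sup_{W\in\mathcal W}\mathbb E\Big\|W\Big(\sum_j\omega_j\widehat M_j-M_i\Big)\Big\|^2,\qquad
\rho=\frac{C_0V}{r}\sum_{j\ne i}\omega_j^2\Big(1+\frac{\|M_j-M_i\|^3}{\delta^3}\Big).
$$

Here $\varepsilon$ is the error of uncompressed pooling, and $\rho$ does not involve the dimension of $\mathcal H$.

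**Theorem 1 (Rate of compressed transfer).** *Let Assumption 1 hold, let $\tau\ge42t_0$, and let each stage use an estimator of accuracy $(\varepsilon,\rho)$. Then*
$$
D_t^i\le
\underbrace{\frac{6\varepsilon}{\lambda^2}}_{\text{transfer estimation}}
+\underbrace{\frac{768}{\lambda^2\tau}\,K_i\Big(\rho+\frac\Gamma\tau\Big)}_{\text{approximation and compression}}
+\underbrace{\Big(\frac{21t_0}{\tau}\Big)^{J}G_x^2}_{\text{transient}} . \tag{7}
$$

No other client's objective appears in (7). Since $0\in\mathcal W$, the middle term never exceeds the order of the usual bound for independent learning. The number of stages plays the role of $c/2$ in (1).

**Corollary 1.** *Under the conditions of Theorem 1, the following bounds hold up to the transient in (7) and a factor depending only on $J$.*

*(a) Arbitrary estimators: For a factorized head and any matrix-valued estimator $\check M$,*
$$
D_t^i\lesssim\frac{G^2}{\lambda^2}\Big[\mathbb E\|\check M-M_i\|_F^2+\frac{L^2}{t^2}\Big].
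$$

*(b) Pooling with $2Jd$ bits per client: Suppose all heads are factorized and the moment condition of Proposition 2 holds. Let $M_0:=\frac1n\sum_jM_j$ and $T^2:=\frac1n\sum_j\|M_j-M_0\|_F^2$. With $r=d$ and fixed weights depending on $T$,*
$$
\frac1n\sum_iD_t^i\lesssim\frac{G^2}{\lambda^2}\Big[\frac V{nt}+\min\Big\{T^2,\frac Vt\Big\}+\frac{L^2}{t^2}\Big].
$$
*If $T=0$, the bound holds for each client.*

*(c) Arbitrary links: For a link head, a common input distribution and a total expected budget of $B$ bits,*
$$
D_t^i\lesssim\frac1{\lambda^2t}\Big[\frac1n+\min\Big\{1,\mathcal K_h\Big(\frac dB+\frac dt\Big)\Big\}\Big],\qquad
\mathcal K_h(v):=\inf_p\big\{\|h-p\|_\infty^2+v(1+\|p\|_1^2)\big\}.
$$

For affine heads, the first term in (a) is $O(\kappa^2\zeta_i^{\max}(t)/t)$. Part (a) therefore removes $\Delta_i$ and the logarithms from the leading term of (1), for local, pooled and structured estimators alike. The cost is a term of order $t^{-2}$, the same order in $t$ as the transient of (1) at $c=4$.

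Part (b) matches the oracle pooling error of Anonymous (2027) and also covers nonlinear heads. With $J=2$, a client uploads $4d$ bits in total, whereas CC-PCL exchanges $4d$ floats in every round in addition to its matrices. All proofs for this section are in Appendix B.

## 5 Limits of label-free transfer

We now compare Corollary 1(c) with every protocol whose messages are independent of the objectives. Consider link heads with a common input distribution $\mu$. A *model* consists of the input space, $m$, $\phi$, $\psi$ and $\lambda$, all known to the protocol. An *instance* is a pair $(\mu,\theta_i^\star)$ that satisfies the bounds of Section 2 and $h_0\,\mathbb E_\mu\phi\phi^\top\succeq\lambda I$.

In a *$B$-bit protocol*, an encoder sees public randomness and the inputs of all clients. It emits a message that is prefix-free given the public randomness and has expected length at most $B$. The recipient sees the message, the public randomness, its own inputs and even $\theta_i^\star$. The method of Section 3 is a special case. Define
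$$
\mathfrak R_h(B,n,d):=\sup_{\text{models}}\ \limsup_{t\to\infty}\ \inf_{\text{protocols}}\ \sup_{\text{instances}}\ \lambda^2t\,D_t^i .
$$
Without communication this quantity is of constant order, so its reciprocal is the optimal worst-case speedup.

Let $\nu_k$ be the law of one coordinate of a uniform point on the sphere $S^{k-1}$. For $z_0\in(-1,1)$, put
$$
e_k(h,z_0):=\inf_{\deg p\le k}\int\Big(h\big(z_0+\tfrac{1-|z_0|}4z\big)-p(z)\Big)^2\nu_k(dz).
$$

**Proposition 3 (Bits and polynomial degree).** *There is a numerical $c>0$ such that, for every link, every $z_0\in(-1,1)$, and all $k\ge10$, $d\ge2k+2$ and $B\le2^{k-9}d$,*
$$
\mathfrak R_h(B,n,d)\ge c\,h_0^2\,(1-|z_0|)\,e_k(h,z_0).
$$

Thus $B$ bits can capture the link only up to polynomial degree $O(\log(B/d))$. Combining this with Corollary 1(c) gives the following regimes.

**Theorem 2 (Optimal speedup).** *Constants below depend only on $h$, or only on $\beta$ in (c). In (c) and (d), assume $d\ge44$ and $2d\le B\le2^{d/4}$.*

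*(a) Summable links: Every link satisfies $\mathfrak R_h\gtrsim\frac1n+\min\{1,\frac dB\}$. If $\|h\|_1<\infty$, then*
$$
\mathfrak R_h\asymp\frac1n+\min\Big\{1,\frac dB\Big\}.
$$

*(b) Analytic links: If $h$ is analytic on a neighborhood of $[-1,1]$, then for some $\gamma>0$ and all $B,n,d$,*
$$
\mathfrak R_h\lesssim\frac1n+\Big(\frac dB\Big)^{\gamma}.
$$
*Conversely, if such a bound holds for some $\gamma>0$, then $h$ is real-analytic on $(-1,1)$.*

*(c) Finitely smooth links: For an integer $\beta\ge1$, let $\mathcal C_\beta$ consist of the links with $h_0=1/4$ whose derivative of order $\beta-1$ is 1-Lipschitz. Then*
$$
\sup_{h\in\mathcal C_\beta}\mathfrak R_h\asymp\frac1n+\log^{-2\beta}(B/d).
$$

*(d) Leaky ReLU: For $h(z)=\max\{z,h_0z\}$ with $h_0<1$,*
$$
\frac1n+\log^{-5/2}(B/d)\lesssim\mathfrak R_h\lesssim\frac1n+\log^{-2}(B/d).
$$

By (a), order $d$ bits per client are necessary and sufficient for linear speedup with least-squares, logistic or tanh heads. The hard instance uses $m=O(1+B/d)$. By (d), a single kink in the link raises the requirement to at least $d\exp(\Omega(n^{2/5}))$ bits in high dimension. Appendix C contains the proofs.

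## 6 Discussion and conclusion

Curvature transfer does not depend on an affine gradient or on similar objectives. It needs a gradient that is close to a linear function of a shared feature map. The feature map may be infinite-dimensional, because the recipient's own sample lets it decode very short messages. For link heads, the upper and lower bounds both reduce to polynomial approximation of the link.

We leave open the exact exponent for the leaky ReLU, and for analytic links with $\|h\|_1=\infty$. Our pooling weights are fixed in advance, as they are in (1). Appendix D lists the remaining limitations.

## A Related work

**Personalized collaboration.** The closest work is Anonymous (2027), from which we take the notion of a transfer statistic and the form of (2). That paper builds on Zhang & Azizan (2026), whose speedup is limited by both objective and environment heterogeneity. Labbi et al. (2026) obtain a speedup for personalized linear stochastic approximation under controlled heterogeneity. All three analyses concern linear systems. Fermanian et al. (2026) allow losses in a reproducing kernel Hilbert space and use kernel mean embeddings to learn collaboration weights, after which a weighted objective is optimized. Their weights adapt to the data, unlike ours, but their gain requires similar distributions of labeled examples.

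**Communication-limited estimation.** Braverman et al. (2016) and Salehkaleybar et al. (2021) study the cost of estimating one common parameter. Here one message must serve every objective. Our code combines modulo quantization with side information (Mayekar et al., 2021), randomized truncation (Rhee & Glynn, 2015) and random linear sketches (Alon et al., 1999).

**Control variates and polynomial statistics.** Kernel control variates appear in Oates et al. (2017), and staged variance reduction on streaming data in Frostig et al. (2015). Proposition 1 uses the self-bounding argument of Srebro et al. (2010). The embedding (4) follows Shalev-Shwartz et al. (2011). Huggins et al. (2017) replace a likelihood by a polynomial, which introduces approximation bias. In (2), the approximation error instead enters as variance.

**Lower bounds.** Dagan & Feldman (2020) prove exponential lower bounds for non-interactive learning of linear models. Li et al. (2020) use the spectra of inner-product functions to bound sketch sizes. Daniely (2017) reduces the approximation of such functions to polynomial approximation through spherical harmonics. Proposition 3 adapts these spectral ideas to a recipient that holds its own sample.

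## B Proofs of the upper bounds

### B.1 Conventions

If $\mathcal H$ is infinite-dimensional, a standard Gaussian vector $\xi$ is a sequence of independent standard normal coordinates. The series defining $\langle\xi,M\rangle$ and $W\xi$ converge almost surely whenever $M$ and $W$ are independent of $\xi$. Within a stage, $\widehat W$ is independent of the statistics blocks and the public randomness of that stage. Hence (6) applies conditionally on $\widehat W$.

### B.2 Proof of Proposition 1

*Proof.* Condition on $x_0$. On the closed span of $\mathcal W$, the function $f_l$ is convex and nonnegative, with a $2(\Gamma+\rho)$-Lipschitz gradient. Therefore $\|\nabla f_l\|_F^2\le4(\Gamma+\rho)f_l$. With $\eta=1/(4\Gamma+4\rho)$ and any $W\in\mathcal W$,
$$
\|W_{l+1}-W\|_F^2\le\|W_l-W\|_F^2-2\eta\big(f_l(W_l)-f_l(W)\big)+\eta f_l(W_l).
$$
Let $Q:=\mathbb Ef_l$. Summing over $l$, taking expectations and using convexity gives
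$$
\mathbb EQ(\widehat W)\le2Q(W)+\frac{4(\Gamma+\rho)}\tau\|W\|_F^2
\le2\,\mathbb E\|g^i(x_0;s)-WZ(s)\|^2+\Big(6\rho+\frac{4\Gamma}\tau\Big)\|W\|_F^2 .
$$
Write $E_0:=L^2\|x_0-x_i^\star\|^2$. Assumption 1(ii) gives $Q^\star\le2Q+2E_0$ and
$$
\mathbb E\|g^i(x_0;s)-WZ(s)\|^2\le2\,\mathbb E\|g^i(x_i^\star;s)-WZ(s)\|^2+2E_0 .
$$
Consequently,
$$
\mathbb EQ^\star(\widehat W)\le8\,\mathbb E\|g^i(x_i^\star;s)-WZ(s)\|^2+(12\rho+8\Gamma/\tau)\|W\|_F^2+10E_0 .
$$
Take the infimum over $W$. □

### B.3 Proof of Proposition 2

**Lemma 1.** *For all $a,b\in\mathbb R$, we have $\mathbb E\operatorname{dec}(a,b)=a-b$ and $\mathbb E\operatorname{dec}(a,b)^2\le80(1+|a-b|^3)$.*

*Proof.* Let $z:=\lfloor a+U\rfloor-\lfloor b+U\rfloor$. Then $\mathbb Ez=a-b$ and $|z|\le|a-b|+1$. Condition on $U$. If $z=0$, the output is $0$.

Otherwise, let $l^*$ be the least $l$ with $2^{l-1}>|z|$. Then $2^{l^*-1}\le2|z|$, and $z_l=z$ for $l\ge l^*$. The $l$-th summand is present with probability $2^{1-l}$, so the conditional mean telescopes to $z$.

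The difference $z_l-z_{l-1}$ is a multiple of $2^{l-1}$ of absolute value less than $2^l$. Its absolute value is thus at most $2^{l-1}$. By Minkowski's inequality,
$$
\mathbb E[\operatorname{dec}(a,b)^2\mid U]\le\Big(\sum_{l\le l^*}2^{3(l-1)/2}\Big)^2\le\frac{(2|z|)^3}{(1-2^{-3/2})^2}\le20|z|^3 .
$$
Finally, $|z|^3\le4(1+|a-b|^3)$. □

*Proof of Proposition 2.* Condition on the data, and put $N_j:=\widehat M_j-\widehat M_i$. The vectors $X_{jl}:=\delta\operatorname{dec}(\cdot,\cdot)\,W\xi_{jl}$ in (5) are independent. By Lemma 1, their means are $\mathbb E[\langle\xi,N_j\rangle W\xi]=WN_j$. Hence $W\check M$ has conditional mean $W\sum_j\omega_j\widehat M_j$.

For standard normal variables $Y,Y'$, Hölder's inequality gives $\mathbb E|Y|^3Y'^2\le\mathbb E|Y|^5<7$. Applying this to each row of $W$ yields
$$
\mathbb E\big[\|X_{jl}\|^2\mid\text{data}\big]\le80\|W\|_F^2\big(\delta^2+7\|N_j\|^3/\delta\big).
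$$
Expanding the fourth power of a sum of independent centered vectors gives $\mathbb E\|\widehat M_j-M_j\|^4\le3\delta^4$. Therefore
$$
\mathbb E\|N_j\|^3\le\big(\|M_j-M_i\|+2\cdot3^{1/4}\delta\big)^3\le4\|M_j-M_i\|^3+73\delta^3 .
$$
The expected conditional variance of $W\check M$ is at most $r^{-1}\sum_{j\ne i}\omega_j^2\,\mathbb E\|X_{j1}\|^2$. Adding the squared error of the conditional mean proves the claim with $C_0=80\cdot512$. □

### B.4 One-stage recursion

**Lemma 2.** *Condition on $x_0$, $W$ and $u$. Let $e:=u-WM_i$ and $v:=\mathbb E_{\mu_i}\|g^i(x_i^\star;s)-WZ(s)\|^2$. Then $d_l:=\mathbb E\|x_l-x_i^\star\|^2$ satisfies*
$$
d_l\le\Big(\frac{t_0}{l+t_0}\Big)^2d_0+\frac{3\|e\|^2}{\lambda^2}+\frac{32v}{\lambda^2(l+t_0)} .
$$

*Proof.* Decompose
$$
\tilde g(x;s)=\big[g^i(x;s)-g^i(x_i^\star;s)\big]+\big[g^i(x_i^\star;s)-WZ(s)+WM_i\big]+e .
$$
The second bracket is centered and has second moment at most $v$. Thus
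$$
\mathbb E\|\tilde g(x;s)\|^2\le2L^2\|x-x_i^\star\|^2+2v+2\|e\|^2 .
$$
Assumption 1(i) and Young's inequality give
$$
2\langle\bar g_i(x)+e,x-x_i^\star\rangle\ge\lambda\|x-x_i^\star\|^2-\|e\|^2/\lambda .
$$
Projection is nonexpansive, and $\alpha_l\le\lambda/(4L^2)\le1/(4\lambda)$. With $N:=l+t_0$, we obtain
$$
d_{l+1}\le\Big(1-\frac{\alpha_l\lambda}2\Big)d_l+\frac{3\alpha_l}{2\lambda}\|e\|^2+2\alpha_l^2v
=\Big(1-\frac2N\Big)d_l+\frac{6\|e\|^2}{\lambda^2N}+\frac{32v}{\lambda^2N^2}.
$$
The claim follows by induction, using $(N-2)/N^3\le(N+1)^{-2}$ and $(N-1)/N^2\le(N+1)^{-1}$. □

### B.5 Proof of Theorem 1

*Proof.* Let $D$ and $D^+$ be the mean-squared errors before and after a stage. By (6),
$$
\mathbb E\|e\|^2\le\varepsilon+\rho\,\mathbb E\|\widehat W\|_F^2/\tau .
$$
Since $Q^\star(\widehat W)=v+\rho\|\widehat W\|_F^2$, Lemma 2 and Proposition 1 give
$$
D^+\le\Big(\frac{t_0}\tau\Big)^2D+\frac{3\varepsilon}{\lambda^2}+\frac{32\,\mathbb EQ^\star(\widehat W)}{\lambda^2\tau}
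\le\frac{21t_0}\tau D+\frac{3\varepsilon}{\lambda^2}+\frac{384K_i(\rho+\Gamma/\tau)}{\lambda^2\tau}.
$$
Here we used $320L^2/\lambda^2=20t_0$. The contraction factor is at most $1/2$, and the initial error is at most $G_x^2$. Iterating $J$ times proves (7). □

### B.6 Proof of Corollary 1

*Proof.* For a vector $w$, let $W_w$ be the map $Z\mapsto Zw$. It satisfies $\|W_w\|_F^2=d\|w\|^2$. Throughout, $\tau\ge t/(6J)$.

*(a)* Take $\mathcal W=\{W_w:\|w\|\le G\}$, for which $\Gamma=L^2/d$. Evaluating (3) at $W_{w_i}$ gives
$$
K_i(\rho+\Gamma/\tau)\le G^2(d\rho+L^2/\tau). \tag{8}
$$
Apply Theorem 1 with $\rho=0$ and $\varepsilon=G^2\,\mathbb E\|\check M-M_i\|_F^2$.

*(b)* If $T>\delta$, use $\check M=\widehat M_i$ and part (a). Otherwise take $\omega_j=1/n$, and let $(\varepsilon_i,\rho_i)$ be the accuracy for recipient $i$. Then
$$
\frac1n\sum_i\varepsilon_i\le G^2\big(T^2+\delta^2/n\big).
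$$
We have $\|M_j-M_i\|\le\sqrt{2n}\,T$ and $n^{-2}\sum_{i,j}\|M_j-M_i\|^2=2T^2$. Hence $n^{-2}\sum_{i,j}\|M_j-M_i\|^3\le3\sqrt n\,T^2\delta$. With $r=d$, Proposition 2 gives
$$
\frac1n\sum_i\frac{d\rho_i}\tau\le C_0\Big(\frac{\delta^2}n+\frac{3T^2}{\sqrt n}\Big).
$$
Substitute these bounds and (8) into (7). If $T=0$, no averaging over $i$ is needed.

*(c)* The choice $\mathcal W=\{0\}$ gives $\varepsilon=0$ and $K_i\le9$, and hence the bound $O(1/(\lambda^2t))$. This suffices when $B<2J$, because $\mathcal K_h(v)\ge v$.

Otherwise, put $R=\lfloor B/(2J)\rfloor$, $n'=\min\{n-1,R\}$ and $r=\lfloor R/n'\rfloor$. Use $n'$ senders, each with weight $1/n'$. The budget is respected, and $n'r\ge B/(8J)$.

Choose $p$ within a factor two of the infimum defining $\mathcal K_h(d/B+d/t)$. We may assume $\|h-p\|_\infty\le1$, since otherwise $p=0$ is better. Take
$$
Z=Z_p,\qquad \mathcal W=\{W:\sup_s\|WZ(s)\|\le4\},\qquad \Gamma=2,\qquad V=8 .
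$$
Proposition 2 gives $\varepsilon\le16/(n'\tau)$ and $\rho\lesssim1/B$. By (4), $W_{w_p}\in\mathcal W$, and so
$$
K_i(\rho+2/\tau)\le\|h-p\|_\infty^2+d(4+\|p\|_1^2)(\rho+2/\tau)\lesssim\mathcal K_h(d/B+d/t).
$$
Since $1/n'\lesssim1/n+1/B$, Theorem 1 completes the proof. □

## C Proofs of the lower bounds

### C.1 Conventions

We use the following standard facts for $k\ge3$ (Dai & Xu, 2013). The law $\nu_k$ has variance $1/k$ and density $w_k(z)=c_k(1-z^2)^{(k-3)/2}$, where $c_k\ge1/2$. Let $P_q$ be its orthonormal polynomials, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\nu_k)$.

The spherical harmonics of degree $q$ on $S^{k-1}$ form a space of dimension $N_q\ge\binom{q+k-2}{k-2}$, with $N_1=k$. For such a harmonic $Y$, uniform $a\in S^{k-1}$ and fixed $b\in S^{k-1}$, the Funk–Hecke formula states that
$$
\mathbb E_a\big[f(a^\top b)Y(a)\big]=N_q^{-1/2}\langle f,P_q\rangle\,Y(b). \tag{9}
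$$

The operator
$$
\mathcal Lf:=-w_k^{-1}\big((1-z^2)w_kf'\big)'=-(1-z^2)f''+(k-1)zf'
$$
is symmetric on smooth functions. It satisfies $\mathcal LP_q=\Lambda_qP_q$, where $\Lambda_q=q(q+k-2)$. Finally,
$$
zP_q=a_{q+1}P_{q+1}+a_qP_{q-1},\qquad a_q^2=\frac{q(q+k-3)}{(2q+k-2)(2q+k-4)}. \tag{10}
$$

We assume that all estimates lie in $\mathcal X$, since projection can only reduce their error.

### C.2 An information bound

Fix $d'\ge1$, a finite set $\mathcal Q$ of positive degrees, and a bounded function $f$. Let $(Y_l)$ be an orthonormal basis of the harmonics with degrees in $\mathcal Q$.

Inputs are triples $s=(a,j,\iota)\in S^{k-1}\times[d']\times\{\pm1\}$. For a sign array $\eta=(\eta_{jl})$, let $\mu_\eta$ make $(a,j)$ uniform and set
$$
\mathbb E[\iota\mid a,j]=\varrho_\eta(a,j):=\delta_t\sum_l\eta_{jl}Y_l(a),\qquad \delta_t:=\tfrac18\sqrt{d'/t}.
$$
We take $t$ large enough that $|\varrho_\eta|\le1/2$. Define $F(b)\in\mathbb R^{d'}$ by
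$$
F_j(b):=\mathbb E_a\big[\varrho_\eta(a,j)f(a^\top b)\big].
$$

**Lemma 3.** *Suppose $d'N_q\ge48B$ for all $q\in\mathcal Q$. Let $\eta$ and $b\in S^{k-1}$ be independent and uniform. Let $\widehat F(b)$ be computed from $b$, from $t$ samples $X$ of $\mu_\eta$, from independent randomness $U$, and from a $B$-bit message $\mathsf M$ that does not depend on $b$. Then*
$$
\mathbb E\|\widehat F(b)-F(b)\|^2\ge\frac{3d'^2}{512\,t}\sum_{q\in\mathcal Q}\langle f,P_q\rangle^2 .
$$

*Proof.* Two random signs with means $\varrho,\varrho'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(\varrho-\varrho')^2$. Flipping one entry of $\eta$ therefore changes the law of $X$ by a divergence of at most $t\cdot\frac43\cdot4\delta_t^2/d'=1/12$.

Order the entries of $\eta$, and index them by $e$. Since they are independent,
$$
I(\eta_e;X\mid\eta_{<e})\le I(\eta_e;X\mid\eta_{-e})\le\tfrac1{12}.
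$$
With $O:=(X,U,\mathsf M)$, it follows that
$$
I(\eta_e;O)\le I(\eta_e;O\mid\eta_{<e})\le\tfrac1{12}+I(\eta_e;\mathsf M\mid X,U,\eta_{<e}).
$$
The last terms sum to $I(\eta;\mathsf M\mid X,U)\le H(\mathsf M\mid U)\le B$. Hence all but at most $24B$ entries satisfy $I(\eta_e;O)\le1/8$.

For each such entry, Pinsker's inequality gives $\mathbb E\big(\mathbb E[\eta_e\mid O]\big)^2\le1/4$. Every estimator of $\eta_e$ from $O$ thus has mean-squared error at least $3/4$. This applies to at least half of the $d'N_q$ entries of each degree $q$.

By (9), the coefficient of $F_j$ on a harmonic $Y_l$ of degree $q$ is $\delta_tN_q^{-1/2}\langle f,P_q\rangle\eta_{jl}$. The corresponding coefficient of $b\mapsto\widehat F_j(b)$ is a function of $O$. Bessel's inequality therefore bounds the error from below by
$$
\sum_{q\in\mathcal Q}\frac{d'N_q}2\cdot\frac34\cdot\frac{\delta_t^2\langle f,P_q\rangle^2}{N_q},
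$$
which equals the stated bound. □

### C.3 Proof of Proposition 3

*Proof.* **Construction.** Put $d'=d-k-1\ge d/2$, $\chi=\frac12\sqrt{1-|z_0|}$ and $\chi_0=\sqrt{1-2\chi^2}$. Let $\tilde h(z):=h(z_0+\chi^2z)$, and let $c_0+c_1z$ be its projection onto affine functions in $L^2(\nu_k)$. Since $\tilde h$ is 1-Lipschitz and bounded by one, $|c_0|,|c_1|\le1$. Set $f(z):=\tilde h(z)-c_0-c_1z$ and
$$
\phi(s)=(\chi_0,\ \chi a,\ \chi\iota e_j),\qquad \psi(s)=(1,a)/\sqrt2,\qquad \theta_i^\star=\sqrt2\,(c_0,\ c_1b),
$$
where $e_j$ is the $j$-th basis vector of $\mathbb R^{d'}$.

Take $\mathcal Q=\{k+1,\dots,\bar q\}$. For these degrees, $N_q\ge2^{k-2}$, so $d'N_q\ge2^{k-3}d\ge48B$. All asymptotics below are for $t\to\infty$ with the other parameters fixed, uniformly in $\eta$ and $b$.

The matrix $\mathbb E\phi\phi^\top$ converges to $\operatorname{diag}(\chi_0^2,\chi^2I/k,\chi^2I/d')$. We may therefore take $\lambda=h_0\chi^2/(2d)$ for large $t$.

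**Locating the solution.** The point $x^0:=(z_0/\chi_0,\chi b,0)$ satisfies $\|x^0\|^2\le|z_0|+\chi^2<1$ and $\phi^\top x^0=z_0+\chi^2a^\top b$. Because $f$ is orthogonal to affine functions,
$$
\bar g_i(x^0)=\mathbb E\big[\phi\,f(a^\top b)\big]=\big(0,\ 0,\ \chi F(b)/d'\big)=O(\delta_t).
$$
The field $\bar g_i$ is the gradient of a $\lambda$-strongly convex function on $\mathcal X$. Its minimizer over $\mathcal X$ lies within $\|\bar g_i(x^0)\|/\lambda=O(\delta_t)$ of $x^0$. For large $t$ this minimizer is interior, so it is a root and the instance is admissible.

Write the root as $x_i^\star=(x',x'',v)$, and put $y:=\chi_0x'+\chi a^\top x''$. Since $h$ is Lipschitz and $\varrho_\eta=O(\delta_t)$, the equation for the coordinate $v_j$ reads
$$
\tfrac12\,\mathbb E_a\big[h(y+\chi v_j)-h(y-\chi v_j)\big]=-F_j(b)+O(\delta_t^2).
$$
Let $\Theta(c,c'):=\int h'(c+c'z)\,\nu_k(dz)$. This function is continuous near $(z_0,\chi^2)$, because $h'$ is bounded and $\nu_k$ has a density. The left side above equals
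$$
\frac{\chi v_j}2\int_{-1}^1\Theta\big(\chi_0x'+\sigma\chi v_j,\ \chi\|x''\|\big)\,d\sigma=\chi v_j\big(\Theta_0+o(1)\big),
$$
where $\Theta_0:=\Theta(z_0,\chi^2)\in[h_0,1]$. Hence $F(b)=-\chi\Theta_0v+o(\delta_t)$.

**Reduction.** Given the output $\hat x$ of a protocol, let $\hat v$ be its last block and set $\widehat F(b):=-\chi\Theta_0\hat v$. Then
$$
\|\widehat F(b)-F(b)\|^2\le2\chi^2\|\hat x-x_i^\star\|^2+o(1/t).
$$
Lemma 3 yields $\mathfrak R_h\ge c\,h_0^2\chi^2\sum_{k<q\le\bar q}\langle f,P_q\rangle^2$ for a numerical $c>0$. As $\bar q\to\infty$, the sum tends to $e_k(h,z_0)$. □

### C.4 Proof of Theorem 2

*Proof.* **Upper bounds.** Corollary 1(c) with $J=2$ and $t\to\infty$ gives
$$
\mathfrak R_h\lesssim1/n+\min\{1,\mathcal K_h(d/B)\}.
$$
Taking $p=h$ proves the upper bound in (a).

In general, let $p$ be a best uniform approximation to $h$ of degree at most $q$, with error $E_q(h)\le1$. Then $\|p\|_\infty\le2$, so its Chebyshev coefficients are at most $4$ in absolute value. The Chebyshev recurrence gives $\|T_l\|_1\le3^l$, and hence $\|p\|_1\le6\cdot3^q$. For $v\le1$ and $q=\lfloor\log_{81}(1/v)\rfloor$,
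$$
\mathcal K_h(v)\le E_q(h)^2+37\sqrt v .
$$
We use two classical results (DeVore & Lorentz, 1993). Bernstein's theorem states that $E_q(h)$ decays geometrically if and only if $h$ is analytic on a neighborhood of the interval. Jackson's theorem gives $E_q(h)\le C_\beta(q+1)^{-\beta}$ when $|h|\le1$ and $h^{(\beta-1)}$ is 1-Lipschitz. These imply the upper bounds in (b), (c) and (d).

**Lower bound in (a).** In Appendix C.2, take $d'=d$, $k=\max\{3,\lceil48B/d\rceil\}$, $\mathcal Q=\{1\}$ and $f(z)=z$. Let $\phi=\iota e_j$, $\psi=a$, $\theta_i^\star=b$ and $\lambda=h_0/d$.

Since $\mathbb E_a\varrho_\eta(a,j)=0$, the root equations are $h_{\rm odd}(x_j)=F_j(b)$, where $h_{\rm odd}(z):=(h(z)-h(-z))/2$. The difference quotients of $h_{\rm odd}$ lie in $[h_0,1]$. The root therefore lies in $\mathcal X$ for large $t$, and the estimator $\widehat F_j:=h_{\rm odd}(\hat x_j)$ satisfies $\|\widehat F-F\|\le\|\hat x-x_i^\star\|$. As $\langle f,P_1\rangle^2=1/k$, Lemma 3 gives
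$$
\mathfrak R_h\ge\frac{3h_0^2}{512k}\gtrsim\min\{1,d/B\}.
$$
Next, give the recipient all $nt$ inputs, from which it can simulate any message. The same argument with $k=3$, $B=0$ and $nt$ samples gives $\mathfrak R_h\gtrsim1/n$. This also supplies the term $1/n$ in (c) and (d).

**Converse in (b).** Fix $z_0\in(-1,1)$. Apply Proposition 3 with $d=2k+2$ and $B=2^{k-9}d$, and let $n\to\infty$. The assumed bound gives $e_k(h,z_0)=O(2^{-\gamma k})$.

Choose $z_1\in(0,1)$ with $1-z_1^2=2^{-\gamma}$. On $[-z_1,z_1]$ we have $w_k\ge\frac122^{-\gamma k/2}$. Polynomials of degree $k$ therefore approximate $\tilde h$ in $L^2[-z_1,z_1]$ with squared error $O(2^{-\gamma k/2})$.

The Legendre coefficients of $\tilde h$ on this interval thus decay geometrically. The orthonormal Legendre polynomial of degree $q$ has supremum norm $O(\sqrt q)$. The Legendre series consequently converges uniformly, at a geometric rate, to the continuous function $\tilde h$. By Bernstein's theorem, $\tilde h$ is analytic at $0$, so $h$ is analytic at $z_0$.

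For the last two parts, take $z_0=0$ and $k=\lceil\log_2(B/d)\rceil+9$. The assumed range ensures that Proposition 3 applies and that $k\asymp\log(B/d)$.

**Lower bound in (c).** Let $f(z)=e^{2\mathrm ikz}$ and $\pi_q:=|\langle f,P_q\rangle|^2$, so that $\sum_q\pi_q=1$. We have
$$
\sum_q\pi_q\Lambda_q=\int(1-z^2)|f'|^2\,d\nu_k=4k^2(1-1/k)\ge3.6k^2,
$$
$$
\sum_q\pi_q\Lambda_q^2=\int|\mathcal Lf|^2\,d\nu_k\le16k^4+4k^3\le17k^4 .
$$
Since $\Lambda_q\le2k^2$ for $q\le k$, the Cauchy–Schwarz inequality gives $\sum_{q>k}\pi_q\ge1.6^2/17>1/7$. For at least one choice of $\varphi\in\{\cos,\sin\}$, the function $\varphi(2kz)$ therefore has squared distance at least $1/14$ from the polynomials of degree at most $k$. The link
$$
h(z):=\tfrac12z+\tfrac14(8k)^{-\beta}\varphi(8kz)
$$
belongs to $\mathcal C_\beta$ and has $e_k(h,0)\ge(8k)^{-2\beta}/224$. Proposition 3 gives the claim.

**Lower bound in (d).** Here $\tilde h$ is a linear function plus $\frac{1-h_0}8|z|$. For even $q\ge2$, integrating by parts twice gives
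$$
\Lambda_q\langle|z|,P_q\rangle=2\int_0^1(1-z^2)w_kP_q'\,dz=-2w_k(0)P_q(0)+(k-1)\langle|z|,P_q\rangle .
$$
Thus $|\langle|z|,P_q\rangle|\ge2w_k(0)|P_q(0)|/\Lambda_q$. Chebyshev's inequality and $w_k\le w_k(0)$ give $w_k(0)\ge3\sqrt k/16$.

By (10), $a_q^2/q$ is nonincreasing in $q$, and so
$$
P_{2j}(0)^2=\prod_{l=1}^j\frac{a_{2l-1}^2}{a_{2l}^2}\ge\prod_{l=1}^j\frac{2l-1}{2l}\ge\frac1{2\sqrt j}.
$$
For $q\le2k$ we have $\Lambda_q\le6k^2$. Each even $q\in(k,2k]$ therefore contributes at least a constant times $k^{-7/2}$ to $e_k(h,0)$. Summing gives $e_k(h,0)\gtrsim k^{-5/2}$, and Proposition 3 completes the proof. □

## D Scope of the analysis

**Label-free messages.** The lower bounds require the message to be independent of the recipient's objective, as transfer statistics are. They do not apply if the recipient reveals its objective and requests gradients tailored to it.

**Worst-case comparison.** Speedup refers to a ratio of worst-case errors, and a particular instance may be easier to solve locally. The upper bounds hold at finite $t$. Theorem 2 concerns the leading coefficient as $t\to\infty$, and it allows $m$ to grow with $B/d$.

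**Assumptions.** The two-bit code uses a fourth moment of $Z$, where (1) uses a variance bound. Corollary 1(a) needs no such condition. Structured estimators are covered by Corollary 1(a), but we do not compress them.

**Resources.** We count communicated bits and assume public randomness. In Corollary 1(b), the common broadcast has $O(nd)$ bits. A sender maintains only $r$ running projections per stage. A recipient must keep either its own full statistic or its projections onto all senders' directions. We do not optimize computation, and evaluating Gaussian projections of the tensor features (4) can be expensive. The paper reports no experiments.
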